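# Order-NTK: Exponential Width Is Necessary and Sufficient for Schedule-Independent Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Many training methods differ from gradient descent only in how much weight each example receives at each step. Neural tangent kernel (NTK) theory suggests that a wide network should ignore these choices and converge to the kernel interpolant. This is known when the weights converge to positive limits. We settle the question for arbitrary schedules, including adaptive and adversarial ones, under the squared loss.

On $n$ examples with a well-conditioned kernel, width $2^{O(n)}$ suffices. At that width every schedule converges, and every schedule that keeps using all examples ends close to the kernel interpolant.

Exponential width is also necessary. We give a fixed, well-conditioned training set with the following property at every width between $n^3$ and $2^{\Omega(n)}$. By choosing only the order of the examples, one can make constant-step SGD fit the data exactly while steering a test prediction anywhere in an interval of constant length. The tangent kernel stays almost constant throughout this process.

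## 1 Introduction

Training algorithms rarely treat all examples alike at all times. Stochastic gradient descent (SGD) visits them in some order, and curriculum and continual learning impose an order by design. Distributionally robust methods raise the weight of examples that are currently fitted badly [SKHL20]. In distributed training, the machines that happen to be available decide which gradients enter a step. Each of these methods is described by a *schedule*: a sequence of nonnegative weights, one per example and step.

Experiments give two different pictures of how much the schedule matters. The effect of importance weights fades when a large network is trained to convergence [BL19]. On the other hand, an attacker who only reorders clean data can plant a backdoor [SSK+21].

Theory supports the first picture in a special case. Gradient descent on a polynomially wide network converges to nearly the NTK interpolant [JGH18, DZPS19, LXS+19, ADH+19]. Zhai, Dan, Kolter and Ravikumar [ZDKR23] show that reweighted gradient descent has the same infinite-width limit, provided that each weight converges to a positive constant. Their assumption excludes all methods that use one example per step, and it is hard to verify for adaptive rules. This leaves the following question open.

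> *How wide must a network be before the learned function stops depending on the schedule?*

We show that the answer is $2^{\Theta(n)}$ for $n$ well-conditioned examples.

The usual NTK argument deduces from a linear convergence rate that the parameters travel a short distance. An arbitrary schedule has no convergence rate. Both of our bounds therefore rest on a geometric question.

> *How long can a path be if each of its steps reduces the error on the example that it uses?*

**Contributions.**

- We prove that one finite width makes the kernel prediction valid for all schedules at once. The proof constructs a Lipschitz potential that decreases in proportion to the distance travelled. It applies to any model whose Jacobian is stable near initialization, and it removes the assumption of convergent weights from the squared-loss result of [ZDKR23].
- We prove that this width must be exponential in $n$, already for two-layer networks and plain SGD. In particular, no bound polynomial in $n$ and the inverse smallest kernel eigenvalue holds for all smooth activations and all data orders. To our knowledge, no superpolynomial lower bound was known.

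**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the theorems. Sections 5 and 6 explain the ideas and outline the proofs, and Section 7 lists limitations. Complete proofs are in the appendix.

## 2 Related Work

**Reweighting and ordering in wide networks.** The closest work is [ZDKR23], described above. There the schedule is fixed before the width is taken large. Path-length bounds for gradient descent and uniformly sampled SGD appear in [OS19], and Jacobian stability for deep networks is proved in [LXS+19, LZB20]. Task orders in linear regression are studied in [EMW+22].

The role of Lie brackets in implicit bias was pointed out for matrix factorization in [GWB+17] and developed in [LWLA22]. Our lower bound also uses a bracket. The main difficulty is that a schedule cannot choose the sign of a step, so it cannot simply run around a loop.

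**Projections in arbitrary order.** For a linear model, an SGD step is a relaxed projection onto a hyperplane. Products of finitely many orthogonal projections, taken in any order, converge weakly [AA65], but they need not converge in norm in infinite dimension [KM14]. Güntürk and Thao [GT19] prove that unrestricted iterations of relaxed projections have bounded length, under a regularity condition that always holds in finite dimension. Finiteness of the length in the linear case is thus their result. We need a version that survives nonlinear errors and has a singly exponential constant, and we prove it directly.

## 3 Problem Formulation

**Notations.** We write $n$ for the number of examples and $m$ for the width, with indices $i$ and $r$ respectively. The norm $\|\cdot\|$ is Euclidean on vectors and on parameters, and is the operator norm on Jacobians. The training set is $\{(x_i,y_i)\}_{i\in[n]}\subset\mathbb R^d\times\mathbb R$, with $0<\|x_i\|\le 1$.

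### 3.1 Preliminaries

**Setup.** We consider the network
$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\langle w_r,x\rangle),\qquad |\sigma'|\le1,\quad|\sigma''|\le 1,$$
and train $W=(w_1,\dots,w_m)$.

**Definition 3.1 (Initialization).** The width is even. For $r\le m/2$, draw $w_r(0)\sim\mathcal N(0,I_d)$ independently and set $a_r=1$. The *twin* of neuron $r$ has $w_{r+m/2}(0)=w_r(0)$ and $a_{r+m/2}=-1$.

This is the usual symmetric initialization [COB19], and it gives $f(W(0),\cdot)=0$.

A schedule can rescale each example separately, so we use the normalized residuals
$$e_i(W)=\frac{f(W,x_i)-y_i}{\|x_i\|}.$$

**Definition 3.2 (Schedule).** A schedule is any sequence $q(t)\in[0,\infty)^n$ with $\sum_iq_i(t)\le1$. It generates the iterates
$$W(t+1)=W(t)-\sum_{i=1}^n q_i(t)\,e_i(W(t))\,\nabla e_i(W(t)).\tag{1}$$
The schedule is *complete* if $\sum_tq_i(t)=\infty$ for every $i$.

SGD with step size $\eta\le1$ on the losses $\frac12(f(W,x_i)-y_i)^2$, in the order $i_0,i_1,\dots$, is the schedule whose only nonzero weight at time $t$ is $q_{i_t}(t)=\eta\|x_{i_t}\|^2$. Minibatching, group reweighting and per-example gradient clipping are schedules as well. A statement about all schedules also covers weights that depend on the initialization or on the trajectory.

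### 3.2 NTK Analysis

Put
$$g_i=\nabla e_i(W(0)),\qquad H_{ij}=\langle g_i,g_j\rangle,\qquad \lambda=\lambda_{\min}(H),\qquad R=\|e(W(0))\|,$$
and assume $\lambda>0$. Let $\Delta_*$ be the minimum-norm solution of the equations $\langle g_i,\Delta\rangle=-e_i(W(0))$. The kernel interpolant is
$$f_{\rm ker}(x)=\langle\nabla f(W(0),x),\Delta_*\rangle .$$

Near initialization, the residuals approximately obey
$$e(t+1)\approx\big(I-H\,\mathrm{diag}(q(t))\big)e(t).$$
The matrix $H\,\mathrm{diag}(q(t))$ is in general asymmetric, may be singular, and changes arbitrarily over time. It gives no contraction rate. The quantity to control is instead the length
$$\mathcal L=\sum_{t\ge0}\sum_{i=1}^nq_i(t)\,|e_i(W(t))|.$$
If all gradients stay within $\beta$ of their initial values, then $W(t)-W(0)$ stays within $\beta\mathcal L$ of the span of the $g_i$. Width makes $\beta$ small, so the width that is needed depends on how large $\mathcal L$ can be.

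## 4 Our Results

The first theorem gives one width for all schedules.

**Theorem 4.1 (Sufficient width; proved in Appendix B).** Let $B=160\sqrt n\,\lambda^{-3/2}(49/\lambda)^n$ and suppose $m\ge B^2R^2$. Then under every schedule the iterates converge to a limit $W_\infty$. The limit fits every example whose total weight is infinite. If the schedule is complete, then
$$\sup_{\|x\|\le1}|f(W_\infty,x)-f_{\rm ker}(x)|\le \frac{BR^2}{\sqrt m}.$$

Theorem B.1 is a version for general models, including deep networks. The lower bound needs an assumption on the activation.

**Assumption 4.2.** The activation $\sigma$ is smooth and not affine, and each of its derivatives of order at least one is bounded. Moreover $\sigma'(0)\ne0$ and $\mathbb E_{z\sim\mathcal N(0,1)}\sigma'(z)\neq0$.

Examples are tanh and softplus, as well as GELU and SiLU after rescaling.

**Theorem 4.3 (Necessary width; informal version of Theorem C.7).** Under Assumption 4.2 there is a constant $c>0$ such that, for all large $n$, some training set of size $n$ and some unit vector $x_*$ have the following property. For every even $m$ with $n^3\le m\le2^{n/220}$, with probability at least $0.99$:

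- $\lambda\ge c$, $R=O(\sqrt n)$ and $f_{\rm ker}(x_*)=O(n^{-1/2})$.
- For every $\vartheta\in[-c,c]$, some data order makes SGD with a small constant step size converge to zero training error with $f(W_\infty,x_*)=\vartheta+O(n^{-1/2})$.

If $\sigma$ is affine near $0$, the smallest eigenvalue of the unnormalized kernel matrix is $\Omega(1/n)$.

For these values of $\lambda$ and $R$, the two theorems together show that the width beyond which all complete schedules agree with $f_{\rm ker}$ to accuracy $c/2$ is $2^{\Theta(n)}$.

## 5 Techniques Overview

In a linear model, the distance to the solution decreases under every step. It decreases very slowly, however, when the chosen example has a residual far smaller than the others. We therefore add a term to the potential for each set of examples whose residuals are separated from the rest by a gap in scale. These sets form a chain. Between two gaps, each further example changes the scale by a bounded factor, which leads to a constant of the form $C^n$.

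For the lower bound, we arrange examples on geometrically decreasing scales, in a structure that we call a *ladder*. Each level folds its motion into a triangle wave, which the next level follows with a small lag. A ladder with $L$ levels can move back and forth over a constant distance when driven by an offset of size only $O(2^{-L})$. The folding recalls the sawtooth approximation of a parabola [Yar17], and a single level is analogous to stepwise charging of a capacitor [SK94].

Three ladders let us move along the gradients of two further examples in either direction, while their residuals stay of order $1/m$. We use this freedom to repeat a figure-eight loop $\Theta(m)$ times. Each loop moves the parameters by $\Theta(1/m)$ in a direction outside the span of the initial gradients. Later training does not undo this displacement.

## 6 Proof Sketch

**Upper bound.** Represent the residuals by the vector $z$ in the span of the $g_i$ with $\langle g_i,z\rangle=e_i$. Let $A=7/\sqrt\lambda$.

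**Lemma 6.1 (Informal version of Lemma B.2).** There is a $3A^n$-Lipschitz function $\Phi\ge0$ with $\Phi(0)=0$ that decreases by at least $\sum_iq_i|e_i|$ in every linearized step.

The error of linearizing a step is proportional to the length of that step. At sufficient width it cancels at most half of the decrease. Summing over time bounds $\mathcal L$, and Theorem 4.1 follows.

**Lower bound.** On inputs of small norm the network acts as a linear model. We build the ladders from such inputs. Let $Q$ be the total displacement along the examples of the top level, and let $V_0$ be the component of the linear model that these examples share with the rest of the data.

**Lemma 6.2 (Informal version of Lemma C.3).** Fix any slope $\phi\in[0,1]$. The ladder can increase $Q$ whenever $V_0<\phi Q-O(2^{-L})$, and can decrease it whenever $V_0>\phi Q+O(2^{-L})$.

We tune three such slopes so that the ladders exactly cancel the first-order response of two nonlinear examples. The remaining drift is $O(1/m)$ per loop. Other examples, with residuals of constant size, correct it. They last for $\Theta(m)$ loops, provided that $2^{-L}\lesssim1/m$. A Hermite expansion shows that the resulting displacement changes the prediction at some test point.

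## 7 Discussion

The kernel limit does not depend on the schedule, but convergence to it is uniform over schedules only at exponential width. In the lower bound, every entry of the tangent kernel moves by $O(\sqrt{n/m})$ over the whole run. So an almost constant kernel and zero training error do not, by themselves, imply that the network has learned the kernel interpolant.

The lower bound is a worst-case statement. Its order depends on the initialization and takes at least order $m$ steps, so it is not a practical attack. It also uses inputs of unequal norms. For activations that are affine near zero, the ratio of norms is $O(\sqrt n)$. For other activations we do not bound this ratio, and only the normalized kernel is well conditioned. Lower bounds for inputs of equal norm or for ReLU remain open, as does the best base of the exponential.

# Appendix

**Roadmap.** Appendix A collects standard tools. Appendix B proves the upper bound, and Appendix C proves the lower bound.

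## A Analytic Tools

For vector fields, write $[X,Y]=(DY)X-(DX)Y$.

**Lemma A.1 (Commutators of flows; see [MM92]).** Let $X_1,X_2$ be smooth vector fields that are bounded together with each of their derivatives. Starting at $w$, follow each of the fields
$$X_1,\ X_1,\ X_2,\ -X_1,\ -X_2,\ -X_1,\ X_2,\ X_1,\ -X_2,\ -X_1\tag{2}$$
in turn for time $h\in[-1,1]$. The endpoint is
$$w+h^3[X_1,[X_1,X_2]](w)+O(h^4).$$
The implied constant depends only on bounds for finitely many derivatives. Retracing the route backwards changes the sign of the cubic term.

**Lemma A.2 (Hermite expansion; see [OD14, Chapter 11]).** Let $s$ be smooth, bounded and nonconstant, with bounded derivative. For standard Gaussians $z,z'$ with correlation $t$, put $\kappa(t)=\mathrm{Cov}(s(z),s(z'))$. Then
$$\kappa(t)=\sum_{j\ge1}c_jt^j,\qquad\kappa'(t)=\mathbb E[s'(z)s'(z')],$$
where $c_j$ is the squared $j$-th Hermite coefficient of $s$. Infinitely many $c_j$ are positive, because $s$ is not a polynomial.

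**Lemma A.3 (Orders simulate weights).** Let $\ell_i=\frac12(f(\cdot,x_i)-y_i)^2$, with $\sigma$ smooth. Suppose $W(t)$ solves $\dot W=-\sum_ip_i(t)\nabla\ell_i(W)$ on a bounded time interval, where the $p_i\ge0$ are bounded and piecewise continuous. For every sufficiently small $\eta$, SGD with step size $\eta$ and a suitable order follows this path, up to its endpoint, with error $O(\sqrt\eta)$.

*Proof.* Cut time into intervals of length $\sqrt\eta$, the last one possibly shorter. In each interval take $\lfloor\eta^{-1}\int p_i\rfloor$ steps on example $i$, for $i=1,\dots,n$. From a point $W'$ near the path, both these steps and the differential equation lead to $W'-\sum_i(\int p_i)\nabla\ell_i(W')+O(\eta)$. The gradients are Lipschitz near the path, so Grönwall's inequality gives the claim. ∎

## B Convergence Under Every Schedule

### B.1 Convergence Result

In the next theorem $e_1,\dots,e_n$ are arbitrary $C^1$ functions and $W(0)$ is an arbitrary point. The quantities $g_i,H,R,\Delta_*$ are defined as in Section 3.2.

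**Theorem B.1.** Suppose $\|g_i\|\le1$ and $H\succeq\lambda I$, with $\lambda\in(0,1]$. Put $A=7/\sqrt\lambda$ and $\Lambda=4A^nR/\sqrt\lambda$. Assume that
$$\|\nabla e_i(W)-g_i\|\le\beta\le\frac{\sqrt{\lambda/n}}{18A^n}\qquad\text{for all }i\text{ and all }\|W-W(0)\|\le2\Lambda .$$
Then for every schedule:

1. $\mathcal L\le\Lambda$, and the iterates stay within $2\Lambda$ of $W(0)$ and converge to some $W_\infty$.
2. $e_i(W_\infty)=0$ whenever $\sum_tq_i(t)=\infty$.
3. If the schedule is complete, then $\|W_\infty-W(0)-\Delta_*\|\le3\beta\Lambda\sqrt{n/\lambda}$.

*Proof.* Let $\mathcal S=\mathrm{span}(g_1,\dots,g_n)$. Every $z\in\mathcal S$ satisfies
$$\|z\|^2\le\lambda^{-1}\sum_i\langle g_i,z\rangle^2.\tag{3}$$
Define $z_t\in\mathcal S$ by $\langle g_i,z_t\rangle=e_i(W(t))$. Put
$$u_i(t)=q_i(t)e_i(W(t)),\qquad L_t=\sum_i|u_i(t)|.$$
Let $\Phi$ be the potential of Lemma B.2. By (3), $\Phi(z_0)\le\Lambda/2$. We prove by induction that
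$$\Phi(z_t)+\tfrac12\sum_{t'<t}L_{t'}\le\Phi(z_0),\qquad\|W(t)-W(0)\|\le2\sum_{t'<t}L_{t'}.\tag{4}$$

Assume (4) at time $t$. Lemma B.2 and $\Phi\ge0$ give $L_t\le\Phi(z_t)$, so $\sum_{t'\le t}L_{t'}\le\Lambda$. The step $D=W(t+1)-W(t)$ satisfies
$$\Big\|D+\sum_iu_i(t)g_i\Big\|\le\beta L_t,\qquad\|D\|\le2L_t.\tag{5}$$
Hence the whole step lies in the ball of radius $2\Lambda$.

Integrating $\nabla e_j$ along the step shows that $e_j$ changes by $\langle g_j,D\rangle$, up to an error of $2\beta L_t$. By (3) and (5),
$$\Big\|z_{t+1}-z_t+\sum_iu_i(t)g_i\Big\|\le3\beta L_t\sqrt{n/\lambda}.$$
Lemma B.2 now gives
$$\Phi(z_{t+1})\le\Phi(z_t)-L_t+9A^n\beta\sqrt{n/\lambda}\,L_t\le\Phi(z_t)-L_t/2 .$$
This proves (4), and therefore part 1.

Part 2 holds because $e_i(W(t))$ converges and $\sum_tq_i(t)|e_i(W(t))|$ is finite.

For part 3, put $Z=W_\infty-W(0)-\Delta_*$. By (5), the component of $Z$ orthogonal to $\mathcal S$ has norm at most $\beta\Lambda$. Since $e(W_\infty)=0$, integration from $W(0)$ to $W_\infty$ gives $|\langle g_i,Z\rangle|\le2\beta\Lambda$. By (3), the component of $Z$ in $\mathcal S$ has norm at most $2\beta\Lambda\sqrt{n/\lambda}$. ∎

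*Proof of Theorem 4.1.* The gradients $\nabla e_i$, and $\nabla f(\cdot,x)$ for $\|x\|\le1$, have norm at most $1$ and are $m^{-1/2}$-Lipschitz. So we may take $\beta=2\Lambda/\sqrt m$. The hypothesis of Theorem B.1 becomes $\sqrt m\ge144A^{2n}R\sqrt n/\lambda$, which follows from $m\ge B^2R^2$. For a complete schedule,
$$|f(W_\infty,x)-f_{\rm ker}(x)|\le2\beta\Lambda+3\beta\Lambda\sqrt{n/\lambda}\le\frac{10\Lambda^2\sqrt{n/\lambda}}{\sqrt m}=\frac{BR^2}{\sqrt m}.\qquad∎$$

**Deep networks.** Consider a fully connected network of fixed depth with NTK parametrization, Gaussian initialization, a linear output layer, and an activation with bounded first and second derivatives. With high probability, the Hessian of its output at a fixed input has operator norm $\widetilde O(m^{-1/2})$ on any ball of fixed radius around the initialization [LZB20]. If the limiting kernel matrix is positive definite, Theorem B.1 therefore applies at all sufficiently large widths. One only has to divide the residuals by a bound on the initial gradient norms.

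### B.2 The Potential

**Lemma B.2.** Suppose $\|g_i\|\le1$ and $H\succeq\lambda I$, with $\lambda\in(0,1]$, and put $A=7/\sqrt\lambda$. There is a $3A^n$-Lipschitz function $\Phi$ on $\mathcal S$ with $0\le\Phi(z)\le2A^n\|z\|$ such that
$$\Phi\Big(z-\sum_iq_i\langle g_i,z\rangle g_i\Big)\le\Phi(z)-\sum_iq_i|\langle g_i,z\rangle|$$
for all $z\in\mathcal S$ and all $q\ge0$ with $\sum_iq_i\le1$.

*Proof.* For $T\subseteq[n]$, let $P_T$ be the orthogonal projection onto $\mathrm{span}\{g_i:i\in T\}$, and let $N_T=\|P_Tz\|$. For nonempty proper subsets $T$, define
$$M_T=\min_{j\notin T}|\langle g_j,z-P_Tz\rangle|,\qquad\Psi_T=\max\{M_T-2N_T,\,0\}.$$
Call $T$ *separated* at $z$ if $\Psi_T>0$. The potential is
$$\Phi(z)=2A^n\|z\|-\sum_{\emptyset\ne T\subsetneq[n]}A^{|T|}\,\Psi_T(z).$$

**Step 1: size and Lipschitz constant.** If $T$ is separated, $i\in T$ and $j\notin T$, then
$$|\langle g_j,z\rangle|\ge M_T-N_T>N_T\ge|\langle g_i,z\rangle|.\tag{6}$$
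Thus at most one set of each size is separated, and $\sum_{|T|=k}\Psi_T=\max_{|T|=k}\Psi_T$. This function is $3$-Lipschitz and at most $\|z\|$. Since $A\ge7$, the stated bounds on $\Phi$ follow.

**Step 2: enlarging a set.** For $j\notin T$ we have $\|g_j-P_Tg_j\|^2\ge\lambda$. Hence
$$N_{T\cup\{j\}}^2\le N_T^2+\lambda^{-1}\langle g_j,z-P_Tz\rangle^2 .$$
With $K=\sqrt{5/\lambda}\le A/3$, this has two consequences.

- (a) If $T$ is nonempty, proper and not separated, then $N_{T\cup\{j\}}\le KN_T$ for some $j\notin T$.
- (b) If $T$ is empty or separated and $i\notin T$, then $N_{T\cup\{i\}}\le K|\langle g_i,z\rangle|$. This uses (6).

**Step 3: moving along one example.** Suppose $\langle g_i,z\rangle\ne0$, and move $z$ with velocity $-\mathrm{sign}(\langle g_i,z\rangle)g_i$. We claim that the right derivative of $\Phi$ is at most $-1$.

If $i\in T$, then $M_T$ is constant and $N_T$ decreases at rate $|\langle g_i,z\rangle|/N_T$. If $T$ is not separated, then $\Psi_T=0$ cannot decrease. So only separated sets that omit $i$ can increase $\Phi$.

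Let $T_0$ be the largest such set, or the empty set if there is none, and let $k=|T_0|$. These sets increase $\Phi$ at a total rate of at most $3\sum_{j=1}^kA^j\le3.5A^k$.

Start from $T_0\cup\{i\}$ and apply (a) until the set is separated or equal to $[n]$. Call the result $T_1$, of size $k'>k$. By (a) and (b),
$$N_{T_1}\le K^{k'-k}|\langle g_i,z\rangle|.$$
The term of $\Phi$ belonging to $T_1$, which is $2A^n\|z\|$ if $T_1=[n]$, therefore decreases at rate at least
$$2A^{k'}K^{-(k'-k)}\ge6A^k.$$
This proves the claim.

**Step 4: a weighted step.** Number the examples so that $\rho_i=|\langle g_i,z\rangle|$ is nondecreasing. Carry out the displacements $-q_i\langle g_i,z\rangle g_i$ one after another, all computed from the original $z$, and skip those that vanish.

At any moment before the $i$-th displacement is finished, the inner product with $g_i$ has changed by less than $\sum_{j\le i}q_j\rho_j\le\rho_i$. It therefore still has its original sign. By Step 3, the $i$-th displacement lowers $\Phi$ by at least $q_i\rho_i$. ∎

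## C The Lower Bound

Throughout this appendix Assumption 4.2 holds and $s=\sigma'$. We take $n$ large and $n^3\le m\le2^{n/220}$. Constants, including those in $O(\cdot)$, depend only on $\sigma$.

### C.1 Definitions

The construction has three parameters. The constant $\omega\in(0,1)$ is fixed in Claim C.4, the constant $F$ in Lemma C.6, and the input scale $\tau$ in Theorem C.7. Let $L=\lfloor(n-11)/219\rfloor$. All vectors named $o$ or $b$ below are distinct members of an orthonormal basis.

**Definition C.1 (Training set).** There are two *large examples*, with label $0$ and unit inputs
$$x_i=\sqrt{(1-\omega)/2}\,(o_i+b_i)+\sqrt\omega\,o_3,\qquad i=1,2 .$$
Every other example is *small*: it has the form $(\tau u,\ \tau\sigma'(0)\bar y)$. The pairs $(u,\bar y)$ are of three kinds.

- **Ladder examples.** For $j\in[3]$, $l\in[L]$ and $k\in[24]$, take
$$u=o_{j,l-1}+(-1)^ko_{j,l}+b_{j,l,k},\qquad\bar y=0,$$
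where $o_{j,0}=o_j$.
- **Reserve examples.** For each $b$ among $b_1,b_2$ and the $b_{j,l,k}$, take $u=b+b^+$ and $u=-b+b^-$, both with $\bar y=F$. The directions $b^\pm$ are used nowhere else.
- **Anchor examples.** Take $u=o_{j,l}$ for $j\in[3]$ and $0\le l\le L$, and also $u=b_1$ and $u=b_2$, all with $\bar y=0$.

This gives $219L+11$ examples. We add anchors on unused basis vectors to reach $n$. One further basis vector $b_*$ is orthogonal to all training inputs.

**The ideal model.** Put $v(W)=m^{-1/2}\sum_ra_rw_r$, so that $v(W(0))=0$. Since $\sum_ra_r=0$,
$$\frac{f(W,\tau u)-\tau\sigma'(0)\bar y}{\tau\sigma'(0)}\longrightarrow\langle u,v(W)\rangle-\bar y\qquad\text{as }\tau\to0.\tag{7}$$
The convergence holds for all derivatives in $W$, uniformly on bounded sets.

We first study the *ideal residuals*, defined by $\bar e_i=\langle u,v\rangle-\bar y$ for small examples and $\bar e_i=f(W,x_i)$ for large ones.

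For a vector field $\xi$, write
$$\iota(\xi)=\big(a_r\,\xi(w_r(0))/\sqrt m\big)_{r\in[m]}.$$
The ideal gradient of a small example is $\iota(u)$, where $u$ is viewed as a constant field. Moving by $\alpha$ along it adds $a_r\alpha u/\sqrt m$ to $w_r$ and adds $\alpha u$ to $v$. Let $P^\perp$ be the projection onto the orthogonal complement of all ideal gradients at $W(0)$.

**Definition C.2 (Admissible motion).** An admissible motion is a continuous path made of finitely many closed pieces. On each piece $\dot W=\sum_i\dot\alpha_i\nabla\bar e_i(W)$, with constant rates $\dot\alpha_i$. Whenever $\dot\alpha_i\neq0$, we require $\dot\alpha_i\,\bar e_i(W)<0$ throughout the piece.

Such a motion is a weighted gradient flow of the losses $\frac12\bar e_i^2$. The weights are $|\dot\alpha_i/\bar e_i|$ for the moving examples and zero for the others, so they are bounded and nonnegative.

### C.2 The Ladder

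Consider one ladder and omit its index $j$. Suppose that example $(l,k)$ has been moved by a net amount $\alpha_{l,k}$, and that reserve examples have added $\pi_{l,k}$ to $\langle b_{l,k},v\rangle$. Its residual is then
$$\bar e_{l,k}=V_{l-1}+(-1)^kV_l+\alpha_{l,k}+\pi_{l,k},\tag{8}$$
where
$$V_l=\sum_k\alpha_{l+1,k}+\sum_k(-1)^k\alpha_{l,k}\qquad(1\le l\le L)$$
and $\alpha_{L+1,k}=0$. The quantity $V_0$ also depends on examples outside the ladder, so we treat it as an input.

**Lemma C.3.** Let $\phi\in[0,1]$, and let $I\ni0$ be a closed interval of length $\rho>0$. Let $Q(t)\in I$ be continuous and piecewise linear, with $Q(0)=0$. Then there are constants $|\pi_{l,k}|\le2\rho$ and continuous piecewise linear paths $|\alpha_{l,k}(t)|\le\rho$, starting at $0$, such that:

1. $\sum_k\alpha_{1,k}=Q$, and all $\alpha_{l,k}$ are constant while $Q$ is constant.
2. Suppose that on every piece where $Q$ moves, the input satisfies
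$$\mathrm{sign}(\dot Q)\,(V_0-\phi Q)<-2^{-L}\rho.\tag{9}$$
Then $\dot\alpha_{l,k}\,\bar e_{l,k}<0$ on every piece where $\alpha_{l,k}$ moves.

*Proof.* We use induction on $L$. Put
$$\varepsilon=2^{-L}\rho,\qquad\gamma=2+\phi\in[2,3],\qquad\tilde\phi=1-1/\gamma .$$

**The first level.** Split $I$ into consecutive intervals $I_1,\dots,I_{24}$ of equal length, and set
$$\alpha_{1,k}=\int_0^Q\mathbf 1_{I_k},\qquad Y=\sum_k(-1)^{k+1}\alpha_{1,k}.$$
While $Q$ crosses $I_k$, only $\alpha_{1,k}$ moves on this level, and it moves at rate $\dot Q$. As a function of $Q$, $Y$ is a triangle wave. Its range is an interval of length $\rho/24$ that contains $0$.

**The lower levels.** Let $\tilde Q$ follow $\gamma Y$ with lag $\varepsilon$. That is, $\tilde Q(0)=0$, and $\tilde Q$ moves only as much as is needed to keep $|\tilde Q-\gamma Y|\le\varepsilon$. This is the play operator of [KP89].

The path $\tilde Q$ is piecewise linear. It stays in the range of $\gamma Y$, and hence in an interval of length $\rho/8$ containing $0$. Whenever it moves,
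$$\tilde Q-\gamma Y=-\varepsilon\,\mathrm{sign}(\dot{\tilde Q}).$$

If $L=1$, then $\varepsilon=\rho/2$ and $\tilde Q\equiv0$. If $L>1$, apply the induction hypothesis to levels $2,\dots,L$, with slope $\tilde\phi$, length $\rho/8$ and path $\tilde Q$. In both cases $V_1=\tilde Q-Y$. Whenever $\tilde Q$ moves,
$$\mathrm{sign}(\dot{\tilde Q})\,(V_1-\tilde\phi\tilde Q)=\mathrm{sign}(\dot{\tilde Q})\,\frac{\tilde Q-\gamma Y}{\gamma}=-\frac\varepsilon\gamma<-\frac\varepsilon4=-2^{-(L-1)}\,\frac\rho8 .$$
This is condition (9) for the lower levels, so their residuals have the required signs.

**Signs on the first level.** By (8),
$$\bar e_{1,k}=V_0+\big[(-1)^k(\gamma-1)Y+\alpha_{1,k}+\pi_{1,k}\big]+(-1)^k(\tilde Q-\gamma Y).$$
On $I_k$ the expression in square brackets is affine in $Q$, with slope $2-\gamma=-\phi$. Choose $\pi_{1,k}$ so that it equals $-\phi Q$. Then $|\pi_{1,k}|\le\rho+3\rho/24\le2\rho$, and
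$$|\bar e_{1,k}-(V_0-\phi Q)|\le\varepsilon\qquad\text{for }Q\in I_k.$$
Together with (9), this gives $\dot\alpha_{1,k}\,\bar e_{1,k}<0$. ∎

### C.3 Random Initialization

Let $\mathcal E=\mathrm{span}(o_1,o_2,o_3,b_1,b_2)$. For $i\in\{1,2\}$ put $\mu_i=\frac1m\sum_rs(\langle w_r(0),x_i\rangle)$. Define
$$\gamma_3=\frac{H_{12}}{\omega\mu_1\mu_2},\qquad\gamma_i=\frac2{1-\omega}\Big(\frac{H_{ii}}{\mu_i^2}-\omega\gamma_3\Big),\qquad\Gamma=\sum_{j=1}^3\gamma_j\,o_jo_j^\top .$$
These values are chosen so that
$$H_{ii'}=\mu_i\mu_{i'}\langle x_i,\Gamma x_{i'}\rangle\qquad\text{for }i,i'\in\{1,2\}.\tag{10}$$
On $\mathcal E$ consider the vector fields
$$X_i(w)=s(\langle w,x_i\rangle)\,x_i-\mu_i\Gamma x_i,\qquad\zeta=[X_1,[X_1,X_2]].$$

Let $\zeta_\omega$ be the field obtained when the averages over neurons are replaced by Gaussian expectations. In the space of vector fields that are square integrable for the Gaussian measure, let $\Pi_\omega$ project onto the orthogonal complement of the constant fields and the two fields $s(\langle w,x_i\rangle)x_i$.

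**Claim C.4.** There are $\omega\in(0,1)$ and a unit vector $x_*\in\mathcal E\oplus\mathbb Rb_*$, depending only on $\sigma$, such that
$$\mathbb E\big[s(\langle w,x_*\rangle)\,\langle x_*,\Pi_\omega\zeta_\omega(w)\rangle\big]\ne0 .$$

*Proof.* Write $z_i=\langle w,x_i\rangle$ and $\mu=\mathbb Es(z_1)$, and put
$$S=s-\frac{\mu^2+\kappa(1)}\mu,\qquad D_\omega=s-\frac{\mu^2+\kappa(\omega)}\mu .$$
By the population version of (10), $\langle x_i,X_i\rangle=S(z_i)$, and $\langle x_{i'},X_i\rangle=\omega D_\omega(z_i)$ for $i'\neq i$. Hence $[X_1,X_2]=\omega U$, where
$$U=D_\omega(z_1)s'(z_2)\,x_2-s'(z_1)D_\omega(z_2)\,x_1 .$$
Taking one more bracket gives
$$\zeta_\omega/\omega=S(z_1)\,\partial_{z_1}U+\omega D_\omega(z_1)\,\partial_{z_2}U-s'(z_1)\langle x_1,U\rangle x_1.$$
As $\omega\to0$, this converges boundedly to
$$\xi=(s'^2-Ss'')(z_1)\,(s(z_2)-\mu)\,x_1+(Ss')(z_1)\,s'(z_2)\,x_2 .$$

At $\omega=0$ the inputs $x_1,x_2$ are orthonormal and $z_1,z_2$ are independent. The first component of $\xi$ has zero conditional mean given $z_1$. Therefore $\Pi_0\xi=\xi-\chi(z_2)x_2$ for a bounded function $\chi$.

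For $x=t_1x_1+t_2x_2+\sqrt{1-t_1^2-t_2^2}\;b_*$, define
$$\mathcal G(t_1,t_2)=\mathbb E\big[s(\langle w,x\rangle)\langle x,\Pi_0\xi\rangle\big].$$
Let $J_1=\mathbb E\,s'(z_1)^2>0$ and $J_2=\mathbb E\,(Ss'')(z_1)$. Gaussian integration by parts gives $\mathbb E[z_1(Ss')(z_1)]=J_1+J_2$.

Differentiate $\mathcal G$ in $t_1$ at $t_1=0$. The term containing $\chi$ vanishes because $\mathbb Ez_1=0$. By Lemma A.2,
$$\partial_{t_1}\mathcal G(0,t)=(J_1-J_2)\kappa(t)+(J_1+J_2)\,t\kappa'(t)=\sum_{j\ge1}c_j\big[J_1-J_2+j(J_1+J_2)\big]t^j .$$
Since $J_1>0$, the factor in square brackets vanishes for at most one $j$. Infinitely many $c_j$ are positive, so $\mathcal G\not\equiv0$.

Fix a point $x_*$ at which $\mathcal G\ne0$. By dominated convergence, the expectation in the claim, divided by $\omega$, tends to this nonzero value as $\omega\to0$. Any sufficiently small $\omega$ will do. ∎

**Claim C.5.** There are constants $c,C>0$ such that the following hold with probability tending to $1$ as $n\to\infty$, uniformly in $m$.

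1. $|\mu_i|\ge c$ and $1<\gamma_j\le C$.
2. The Gram matrix of the ideal gradients at $W(0)$ has its spectrum in $[c,C]$.
3. The number $\mathcal D=\langle\nabla f(W(0),x_*),P^\perp\iota(\zeta)\rangle$ satisfies $c\le|\mathcal D|\le C$.

*Proof.* The population values are $\mu_i=\mu\ne0$, $\gamma_3=1+\kappa(\omega)/\mu^2>1$, and $\gamma_1=\gamma_2\ge2\gamma_3$. Part 1 follows from the law of large numbers.

The vectors $u$ of the small examples form a square matrix on $b_*^\perp$. List the anchors first, then the ladder examples, then the reserves. The matrix is then $I+Z$ with $Z^3=0$. Each row and column of $Z$ has a bounded number of nonzero entries, all equal to $\pm1$. So this matrix and its inverse have bounded norm. In particular, the small examples span all constant fields orthogonal to $b_*$.

After removing their constant parts, the two large gradients have a Gram matrix that converges to
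$$\begin{pmatrix}\kappa(1)&\omega\kappa(\omega)\\ \omega\kappa(\omega)&\kappa(1)\end{pmatrix}\succ0 .$$
This proves part 2.

It also shows that $\mathcal D$ is the empirical version of the expectation in Claim C.4. It is a function, continuous at the population values, of a fixed number of averages of bounded functions. Part 3 follows from the law of large numbers. ∎

### C.4 Steering the Parameters

**Lemma C.6.** There are constants $c_0,F>0$ such that the following holds on the event of Claim C.5. For every integer $N$ with $|N|\le c_0m$, there is an admissible motion from $W(0)$ that stays within $O(\sqrt n)$ of $W(0)$ and ends at a point $W_1$ with
$$P^\perp(W_1-W(0))=\frac Nm\,P^\perp\iota(\zeta)+O(m^{-1/2}).$$

*Proof.* We treat $N\ge0$. For $N<0$, retrace the route (2) backwards.

Moving a reserve example by a positive amount shifts $\langle b,v\rangle$ up or down, depending on which of the two reserves of $b$ is used. We use such shifts freely and check in Step 4 that they are admissible.

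**Step 1: strokes.** Let $h_i$ be the net amount by which large example $i$ has been moved. For ladder $j$, prescribe the slope and the path
$$\phi_j=1-1/\gamma_j\in(0,1),\qquad Q_j=-\gamma_j\sum_{i=1}^2\mu_i\langle o_j,x_i\rangle h_i .$$
A *stroke* moves one large example $i$ at rate $\dot h_i=\pm1$ for unit time, while the ladders follow the paths $Q_j$ as in Lemma C.3. During a stroke, the $\mathcal E$-component of each neuron obeys
$$\dot w_r=\frac{a_r}{\sqrt m}\,\dot h_i\,X_i(w_r).\tag{11}$$

A *cycle* consists of the ten strokes listed in (2). We perform $N$ cycles. Each cycle returns $(h_1,h_2)$ to $0$, so every $Q_j$ stays in an interval of constant length $\rho$. Since $m\le2^{n/220}$ and $n$ is large, we have $2^{-L}\rho\le1/m$.

Before the first cycle, we use the reserves to install the constants $\pi_{l,k}$ of Lemma C.3 in all three ladders. This does not change any $\mathcal E$-component.

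**Step 2: resets.** Using the reserves, we can add a common offset $\theta_j$ to the $24$ coordinates $\langle b_{j,1,k},v\rangle$. By (8), the input of ladder $j$ is then $V_0=\langle o_j,v\rangle+\theta_j$. We monitor five quantities, all initially zero:
$$G_i=f(W,x_i)\quad(i=1,2),\qquad G_{2+j}=\langle o_j,v\rangle+\theta_j-\phi_jQ_j\quad(j=1,2,3).$$
Before each stroke we *reset* them to
$$G_i=-\frac Km\,\mathrm{sign}(\dot h_i),\qquad G_{2+j}=-\frac Km\,\mathrm{sign}(\dot Q_j).$$
Here the rates are those of the coming stroke, $\mathrm{sign}(0)=0$, and the constant $K$ is chosen in Step 3. We reset $G_{2+j}$ by changing $\theta_j$, and $G_i$ by shifting $v$ along $b_i$. Each of these operations leaves the other four quantities unchanged.

During a stroke of example $i$, equation (11) gives
$$\dot G_{i'}=\frac{\dot h_i}m\sum_rs(\langle w_r,x_{i'}\rangle)\langle x_{i'},X_i(w_r)\rangle,\qquad
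\dot G_{2+j}=\dot h_i\langle o_j,x_i\rangle\,\frac1m\sum_r\big(s(\langle w_r,x_i\rangle)-\mu_i\big).\tag{12}$$
Each rate has the form $\frac1m\sum_r\psi(w_r)$ for a function $\psi$ on $\mathcal E$ with bounded derivatives. Each vanishes at $W(0)$, by (10) and the definition of $\mu_i$.

**Step 3: induction over cycles.** In this step $w_r$ denotes the $\mathcal E$-component. We show that after $k$ cycles
$$w_r=w_r(0)+\frac{a_r}{\sqrt m}\Big(\frac km\,\zeta(w_r(0))+d_k\Big)+\delta_{r,k},\qquad\|d_k\|\le\frac{C_1k}m,\quad\|\delta_{r,k}\|\le\frac{C_1k}{m^2},\tag{13}$$
where $d_k$ does not depend on $r$. We take $c_0\le\min\{1,1/C_1\}$. The argument below uses only $\|d_k\|\le1$ and $\|\delta_{r,k}\|\le1/m$, so its constants do not depend on $C_1$.

Consider the next cycle. As long as each of its resets has shifted $v$ by at most $m^{-1/2}$ within $\mathcal E$, equations (11) and (13) give
$$w_r=w_r(0)+\frac{a_r}{\sqrt m}\,\xi_r+O(1/m),\qquad\xi_r=\frac km\,\zeta(w_r(0))+d_k+\sum_{i=1}^2h_iX_i(w_r(0)).$$
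The vectors $\xi_r$ are bounded and are equal for twins. Twins have opposite signs $a_r$, so the first-order terms cancel in the Taylor expansion of $\frac1m\sum_r\psi(w_r)$. All rates in (12) are therefore at most $C_0/m$ in absolute value, with $C_0$ independent of $K$.

Set $K=C_0+2$. Throughout a stroke of example $i$ we then have $\dot h_iG_i\le-2/m$. For every moving ladder,
$$\mathrm{sign}(\dot Q_j)\,G_{2+j}\le-2/m<-2^{-L}\rho .$$
By Lemma C.3, the stroke is admissible.

Each reset has to change its quantity by at most $(2K+C_0)/m$. A shift along $b_i$ changes $G_i$ at rate $\sqrt{(1-\omega)/2}\,(\mu_i+O(1/m))$, which is bounded away from zero. So each reset finishes after a shift of size $O(1/m)$. In particular, the provisional limit $m^{-1/2}$ is never reached.

Without the resets, Lemma A.1 with $h=a_r/\sqrt m$ shows that the cycle would move $w_r$ by
$$a_rm^{-3/2}\zeta(w_r)+O(m^{-2})=a_rm^{-3/2}\zeta(w_r(0))+O(m^{-2}).$$
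A reset adds $a_r\Delta v/\sqrt m$ to $w_r$, where $\Delta v=O(1/m)$ is common to all neurons. The remaining strokes of the cycle have derivative $I+O(m^{-1/2})$, so they alter this addition by $O(m^{-2})$. This proves (13) for $k+1$, with a suitable constant $C_1$.

**Step 4: the reserves.** There are at most $10c_0m$ rounds of resets, each of size $O(1/m)$. Including the initial installation, every reserve example is moved by $O(1)$ in total.

By Lemma C.3 and Step 3, every coordinate of $v$ stays $O(1)$. None of these bounds depends on $F$. For a sufficiently large constant $F$, every reserve residual $\langle\pm b+b^\pm,v\rangle-F$ therefore stays negative. Thus the reserve moves are admissible.

Outside $\mathcal E$, the displacement $W-W(0)$ is at all times $\iota$ of a constant field that is orthogonal to $b_*$ and has norm $O(\sqrt n)$. The projection $P^\perp$ annihilates this part, and it annihilates $\iota(d_N)$. The errors $\delta_{r,N}$ have total norm at most $m^{-1/2}$. The lemma now follows from (13). ∎

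### C.5 Main Result

**Theorem C.7.** Under Assumption 4.2 there are constants $c,C>0$ with the following property. For every $n\ge C$ there are a training set of size $n$ and a unit vector $x_*$ such that, for every even $m\in[n^3,2^{n/220}]$, the following hold with probability at least $0.99$.

1. $cI\preceq H\preceq CI$, $R\le C\sqrt n$ and $|f_{\rm ker}(x_*)|\le C/\sqrt n$.
2. For every $\vartheta\in[-c,c]$ and every sufficiently small $\eta>0$, there is an eventually cyclic order under which SGD with step size $\eta$ converges to a point $W_\infty$ with
$$e(W_\infty)=0,\qquad|f(W_\infty,x_*)-\vartheta|\le\frac C{\sqrt n},\qquad\sup_t\|W(t)-W(0)\|\le C\sqrt n .$$

If $\sigma$ is affine on a neighborhood of $0$, the inputs can be chosen with $\|x_i\|\ge c/\sqrt n$. The unnormalized kernel matrix then has smallest eigenvalue $\Omega(1/n)$.

*Proof.* Use the training set of Definition C.1, and work on the event of Claim C.5.

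**The ideal kernel prediction.** Let $v_*=F\sum_b(b^++b^-)$, where the sum runs over all $b$ that have reserves. The displacement $\iota(v_*)$ solves all linearized ideal equations and lies in the span of the ideal gradients. It is therefore their minimum-norm solution. Since $v_*\perp x_*$, the ideal kernel prediction at $x_*$ is $0$.

**Steering.** Let $N$ be an integer nearest to $m\vartheta/\mathcal D$. For small enough $c$ we have $|N|\le c_0m$. Follow the motion of Lemma C.6 to the point $W_1$. There $\|\bar e(W_1)\|=O(\sqrt n)$.

**Fitting the data.** From $W_1$, run the flow $\dot W=-J(W)^\top\bar e(W)$, where $J$ is the Jacobian of $\bar e$.

Only two rows of $J$ depend on $W$. On any ball of radius $O(\sqrt n)$ around $W(0)$, we therefore have
$$\|J(W)-J(W(0))\|=O(\sqrt{n/m})=o(1).$$
By Claim C.5, the residual decays at a constant exponential rate inside such a ball. Hence $\int\|\bar e\|\,dt=O(\sqrt n)$, with a constant that does not depend on the ball. The flow thus has length $O(\sqrt n)$ and never leaves a sufficiently large ball. Along it, $P^\perp W$ changes by $O(n/\sqrt m)$.

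Stop at a point $W_2$ with $\|\bar e(W_2)\|\le\varepsilon_n$, where $\varepsilon_n\in(0,1/n]$ is chosen below. Linearizing $\bar e$ at $W(0)$ determines the component of $W_2-W(0)$ in the span of the ideal gradients, up to $O(n/\sqrt m+\varepsilon_n)$. Since $m\ge n^3$,
$$W_2-W(0)=\iota(v_*)+\frac NmP^\perp\iota(\zeta)+O(n^{-1/2}).$$
Linearizing $f(\cdot,x_*)$ gives
$$f(W_2,x_*)=\frac Nm\,\mathcal D+O(n^{-1/2})=\vartheta+O(n^{-1/2}).$$

**Passing to the actual network.** The whole path from $W(0)$ to $W_2$ is a weighted gradient flow of the ideal losses, on a bounded time interval and with bounded weights. Use the same weights for the rescaled actual residuals on the left of (7).

As $\tau\to0$, the resulting path converges uniformly to the ideal one, by continuous dependence for differential equations. The Gram matrices and the kernel prediction converge as well. The residuals $e_i$ differ from those in (7) only by factors bounded above and away from zero in absolute value.

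For fixed $n$ there are finitely many pairs $(m,N)$. So one deterministic $\tau>0$ makes all these errors smaller than $\varepsilon_n$, outside an event of probability $0.005$ for each $m$. This proves part 1.

Suppose instead that $\sigma$ is affine near $0$. With probability at least $1-2mne^{-n/6}=1-o(1)$, we have $|\langle w_r(0),u\rangle|\le\sqrt n$ for all neurons and all small examples. Then $|\langle w_r,u\rangle|=O(\sqrt n)$ on a neighborhood of the ideal path. If $\tau$ is a small constant multiple of $n^{-1/2}$, the two sides of (7) are equal on that neighborhood. No limit is needed in this case, which proves the final statement of the theorem.

**Passing to SGD.** By Lemma A.3, for all sufficiently small $\eta$, some finite order makes SGD follow this path and end at a point $W_3$ with
$$\|W_3-W_2\|=O(\varepsilon_n),\qquad\|e(W_3)\|=O(\varepsilon_n).$$
The Gram matrix at $W_3$ still has its smallest eigenvalue bounded below by a constant.

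Choose $\varepsilon_n$ so small that Theorem B.1 applies with base point $W_3$ and with $2\Lambda\le1/n$. This is possible because $\Lambda$ and $\beta=2\Lambda/\sqrt m$ are both proportional to $\|e(W_3)\|$. From $W_3$, continue in cyclic order, which is a complete schedule. By Theorem B.1, SGD converges to a point with zero training error within distance $1/n$ of $W_3$. This proves part 2. ∎
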